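# The exact worst-case size of a kernel-weighted specification test under continuous regressor distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kankanala and Zinde-Walsh proved that the kernel-weighted specification statistic is asymptotically normal for many singular regressor distributions, subject to a condition on small ball probabilities. We determine what remains of the one-sided test when that condition is dropped. For i.i.d. data, under standard conditions on the errors, kernel, bandwidth and parametric model, we find the largest asymptotic rejection probability over all atomless regressor distributions, for every critical value above one. The maximum is attained by an absolutely continuous design that does not depend on the kernel or the bandwidth. A nominal 5% test has worst-case size 7.1%, and the smallest constant critical value that restores the level is approximately 2.01. The main step is a sharp Chebyshev inequality for Gaussian quadratic forms of arbitrary rank and signature, valid at every positive threshold.

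## 1. Introduction

A common check on a parametric regression asks whether residuals at nearby regressor values are correlated. The statistic $\hat\tau_n$ of Zheng [14] measures this correlation with a kernel, and the model is rejected when $\hat\tau_n$ exceeds a normal quantile (see also [3, 5]). Kankanala and Zinde-Walsh [7, Theorem 3.9] showed that the normal limit does not require the regressors to have a density. With $F_h(x)=\mathbb P(\|X-x\|_\infty\le h)$, their Assumption 4 includes the requirement

$$
\frac{\mathbb E[F_h(X)^3]}{\{\mathbb E F_h(X)\}^2}\longrightarrow0\qquad(h\downarrow0). \tag{1}
$$

This restricts an unknown distribution at arbitrarily small scales. We ask how far their conclusion about the level of the test extends without it.

The answer is expressed through the standardized chi-square variables $T_d=(\chi^2_d-d)/\sqrt{2d}$. Theorem 3.7 states that, under the null hypothesis and the assumptions of Section 2, for every $z>1$,

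$$
\max\ \limsup_{n\to\infty}\mathbb P(\hat\tau_n>z)=\max_{d\ge1}\mathbb P(T_d>z). \tag{2}
$$

The maximum on the left is over atomless regressor distributions and admissible error laws and models. On the right, only an explicit finite range of $d$ is needed.

The lower bound in (2) comes from densities with $d$ logarithmic spikes (Theorem 3.6). For the upper bound, we compare $\hat\tau_n$ with a Gaussian quadratic form of unit variance (Theorem 3.5). Its spectrum is unknown and may contain both signs, so we need the largest possible tail probability of such a form. Theorem 3.4 finds it at every threshold $t>0$. An extremal law is some $T_d$ when $t>1$, the normal law when $t=1$, and some $-T_d$ when $t<1$.

The closest earlier result is that of Székely and Bakirov [13], who solved the extremal problem for nonnegative forms with a fixed *mean*. Related comparisons appear in [1, 10]. From this literature we take the idea of differentiating in the weights and reducing to two distinct values. Hallman [4] treats indefinite forms with a fixed variance and bounded operator norm, and identifies the extremal form sufficiently far in the tail. To our knowledge, the fixed-variance problem has not been solved at moderate thresholds, where the extremal rank changes and conventional critical values lie. Our argument rests on two first-order differential equations whose forcing terms have explicit sign patterns. The use of an extremal Gaussian inequality to obtain robust critical values follows Ibragimov and Müller [6].

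Section 2 sets out the model. Section 3 contains the results, Section 4 evaluates them at conventional levels, and Section 5 discusses their scope. The longer proofs are in the Supplement.

## 2. Framework and assumptions

Under the null hypothesis $H_0$,

$$
Y=g(X,\beta_0)+u,\qquad \mathbb E(u\mid X)=0,
$$

where $X\in\mathbb R^q$ has law $F_X$ and $\beta_0$ is finite dimensional. Put $\hat u_i=Y_i-g(X_i,\hat\beta)$ and $K_{ij}=K((X_i-X_j)/h_n)$. The statistic studied in [7, 14] is

$$
\hat\tau_n=\sqrt{\frac n{n-1}}\;\frac{\sum_{i\ne j}\hat u_i\hat u_jK_{ij}}{\big(2\sum_{i\ne j}\hat u_i^2\hat u_j^2K_{ij}^2\big)^{1/2}} .
$$

A ratio with zero denominator is set to zero.

### 2.1 Notation

We call $F_X$ *continuous* if it has no atoms. It may be singular or have discrete marginals. Write

$$
r(h)=\mathbb E F_h(X),\qquad r_n=r(h_n),\qquad \Omega_hf(x)=\mathbb E\big[f(X)\mathbf 1\{\|X-x\|_\infty\le h\}\big].
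$$

The spaces $L^p$ refer to $F_X$. The standard normal distribution function is $\Phi$, and $\Gamma_p$ is a gamma variable with shape $p$ and unit scale.

### 2.2 Assumptions

**Assumption 1.** The pairs $(u_i,X_i)$ are i.i.d.

**Assumption 2.** Almost surely, $\mathbb E(u^2\mid X)$ is bounded below by a positive constant and $\mathbb E(u^4\mid X)$ is bounded above by a finite constant.

**Assumption 3.** The kernel $K$ is measurable, bounded, nonnegative and even, and vanishes outside $[-1,1]^q$. It is continuous at $0$, with $K(0)>0$. The bandwidths are deterministic, with $h_n\to0$ and $nh_n^q\to\infty$.

**Assumption 4.** We have $\hat\beta-\beta_0=O_{\mathbb P}(n^{-1/2})$. On a ball around $\beta_0$, the map $\beta\mapsto g(x,\beta)$ is twice continuously differentiable. Its gradient and Hessian are bounded in norm by $M(x)$ and $G(x)$, where $M\in L^2$ and $G\in L^1$.

These conditions follow from Assumptions 1–3 and 5 of [7], together with the bandwidth condition used there. Nothing like (1) is imposed.

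## 3. Main results

Section 3.1 reduces $\hat\tau_n$ to a quadratic form in the errors. Section 3.2 states the extremal inequality. Section 3.3 proves matching upper and lower bounds for the statistic, and Section 3.4 draws the consequences for the test.

### 3.1 Moment bounds

The first lemma supplies the estimates that we use in place of (1).

**Lemma 3.1.**

(i) For any $F_X$ and $\eta\in(0,1]$, we have $r(h)\le C_{\eta,q}\,r(\eta h)$ and $\sup_xF_h(x)\le3^q r(h)^{1/2}$. Moreover, $\liminf_{h\downarrow0}h^{-q}r(h)>0$.

(ii) If $F_X$ is continuous, then as $h\downarrow0$,

$$
\|\Omega_hf\|_{L^2}^2=o(r(h))\quad(f\in L^2),\qquad \mathbb E[|f(X)|F_h(X)]=o(r(h)^{1/2})\quad(f\in L^1).
$$

*Proof.* Partition $\mathbb R^q$ into half-open grid cells of side $\eta h$, with masses $p_C$. Then $\sum p_C^2\le r(\eta h)$. Two points within distance $h$ have cell indices that differ by at most $\lceil1/\eta\rceil$ in each coordinate. Cauchy–Schwarz therefore gives $r(h)\le(2\lceil1/\eta\rceil+1)^q\sum p_C^2$.

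Now take $\eta=1$. A cube of radius $h$ meets at most $3^q$ cells, which gives the second bound. A fixed cube of mass at least $1/2$ meets $O(h^{-q})$ cells, and Cauchy–Schwarz gives the third.

If $F_X$ is continuous, then $\sup_xF_h(x)\to0$. Otherwise tightness would give a convergent sequence of centres whose limit is an atom. For bounded $f$ it follows that

$$
\|\Omega_hf\|_{L^2}^2\le\|f\|_\infty^2\,r(h)\sup_xF_h(x)=o(r(h)).
$$

By the Schur test, $\Omega_h$ has norm at most $\sup_xF_h(x)\le3^qr(h)^{1/2}$ on $L^2$. The conclusion thus extends to all of $L^2$ by approximation. Finally, for every $A>0$,

$$
\mathbb E[|f|F_h]\le A\,r(h)+3^qr(h)^{1/2}\,\mathbb E[|f|\mathbf 1\{|f|>A\}].
$$

Divide by $r(h)^{1/2}$, let $h\downarrow0$, and then let $A\to\infty$. ∎

Define

$$
W_n=\sum_{i\ne j}u_iu_jK_{ij},\qquad V_n=\mathbb E(W_n^2\mid X_1,\dots,X_n),\qquad s_n^2=\mathbb E[u_1^2u_2^2K_{12}^2].
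$$

Under Assumptions 1–3, Lemma 3.1(i) gives $s_n^2\asymp r_n$ and $nr_n\to\infty$.

**Lemma 3.2.** Suppose $H_0$ and Assumptions 1–4 hold and $F_X$ is continuous. Then $V_n/(2n^2s_n^2)\to1$ in probability, and $\hat\tau_n=W_n/\sqrt{V_n}+o_{\mathbb P}(1)$.

### 3.2 A class of Gaussian quadratic forms

**Definition 3.3.** Let $\mathcal Q$ be the class of laws of

$$
Q=\sigma Z_0+\frac12\sum_{j\ge1}a_j(Z_j^2-1),\qquad \sigma^2+\frac12\sum_{j\ge1}a_j^2=1,
$$

where the $Z_j$ are independent standard normal variables and the $a_j$ are real. Put

$$
S(t)=\sup_{Q\in\mathcal Q}\mathbb P(Q>t).
$$

By diagonalization, $\mathcal Q$ contains every centred, unit-variance quadratic form in a standard Gaussian vector. The function $S$ is continuous (Lemma S.1).

**Theorem 3.4.** For $t>0$ with $t\ne1$, let $\bar d(t)=\max\{1,\,8t^2/(t^2-1)^2\}$. Then

$$
S(t)=\begin{cases}
\displaystyle\max_{1\le d\le\bar d(t)}\mathbb P(T_d<-t),&0<t<1,\\[2mm]
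1-\Phi(1),&t=1,\\[1mm]
\displaystyle\max_{1\le d\le\bar d(t)}\mathbb P(T_d>t),&t>1,
\end{cases}
$$

where $d$ runs over integers. In particular, $S(t)=\mathbb P(\chi_1^2>1+\sqrt2\,t)$ for $t>1+\sqrt2$.

**Remark 1 (On the one-sigma rule).** Applying the case $t=1$ to $Q$ and $-Q$ gives $\mathbb P(|Q|\le1)\ge2\Phi(1)-1$ for every $Q\in\mathcal Q$. For a single gamma variable, this two-sided inequality is due to Sun, Hu and Sun [12].

### 3.3 Limit theory

The upper bound uses Lindeberg's replacement method for multilinear forms, as in [8, 11].

**Theorem 3.5.** Suppose $H_0$ and Assumptions 1–4 hold and $F_X$ is continuous. Then $\limsup_n\mathbb P(\hat\tau_n>z)\le S(z)$ for every $z>0$.

*Proof.* Condition on the regressors and work on the event $V_n>0$, whose probability tends to one. Write $u_i=\sigma_i\xi_i$ with $\sigma_i^2=\mathbb E(u_i^2\mid X_i)$. Then

$$
W_n/\sqrt{V_n}=\sum_{i\ne j}c_{ij}\xi_i\xi_j,\qquad c_{ij}=\sigma_i\sigma_jK_{ij}/\sqrt{V_n}.
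$$

Let $Q_n$ be the same form in independent standard normal variables. Its conditional law belongs to $\mathcal Q$.

Put $I_i=\sum_{j\ne i}c_{ij}^2$. Then $\sum_iI_i=1/2$, and Lemma 3.2 gives

$$
\max_iI_i\le Cn/V_n=O_{\mathbb P}(1/(nr_n))=o_{\mathbb P}(1).
$$

Replace the $\xi_i$ by normal variables one at a time. At step $i$ the form equals $A_i+B_i\xi_i$, with $(A_i,B_i)$ conditionally independent of $\xi_i$. Bounded fourth moments imply that the conditional mean of $|B_i|^3$ is at most $CI_i^{3/2}$.

Let $\varphi$ be bounded with three bounded derivatives. By Taylor's formula, the conditional means of $\varphi(W_n/\sqrt{V_n})$ and $\varphi(Q_n)$ differ by at most $C_\varphi\sum_iI_i^{3/2}=o_{\mathbb P}(1)$. By bounded convergence, the unconditional means differ by $o(1)$.

Choose $\varphi$ with $\mathbf 1\{y>z-\delta\}\le\varphi(y)\le\mathbf 1\{y>z-2\delta\}$. Lemma 3.2 yields $\limsup_n\mathbb P(\hat\tau_n>z)\le S(z-2\delta)$. Let $\delta\downarrow0$. ∎

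**Example 1 (Logarithmic spikes).** Let $\ell(\rho)=1/\log(e/\rho)$ for $0<\rho\le1$, and $\ell(\rho)=1$ for $\rho>1$. Let $\Lambda$ be the law of $R\Theta$, where $R$ has distribution function $\ell$ and $\Theta$ is independent and uniform on the boundary of $[-1,1]^q$. Take distinct points $x_1,\dots,x_d$, a law $F^0$ with bounded density, and any $\theta\in(0,1]$. Define

$$
F^{(d)}=(1-\theta)F^0+\frac\theta d\sum_{l=1}^d\Lambda(\,\cdot-x_l).
$$

This law is absolutely continuous and lies within total variation distance $\theta$ of $F^0$.

**Theorem 3.6.** Suppose $H_0$ and Assumptions 1–4 hold, $F_X=F^{(d)}$, and $\mathbb E(u^2\mid X)$ is constant. Then $\hat\tau_n\to T_d$ in distribution.

*Proof.* By scaling, take $\mathbb E(u^2\mid X)=1$. Write $h=h_n$ and $p_n=\theta\ell(h)/d$. Let $A_l$ be the cube of radius $h\ell(h)$ around $x_l$. Both $\ell(h\ell(h))$ and $\ell(3h)$ are asymptotic to $\ell(h)$. Hence $A_l$ and the concentric cube of radius $3h$ both have mass $p_n(1+o(1))$.

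Since $\ell'(\rho)\le\ell(\rho)^2/\rho$, a cube of radius $h$ centred at sup-norm distance $\rho\ge2h$ from the origin has $\Lambda$-mass at most

$$
\ell(\rho+h)-\ell(\rho-h)\le4(h/\rho)\,\ell(\rho+h)^2 .
$$

Split $r(h)=\mathbb EF_h(X)$ according to the distance from $X$ to the nearest $x_l$:

- Distances at most $2h$ contribute at most $dp_n^2(1+o(1))$.
- Distances in $(2h,\sqrt h]$ have probability $O(p_n)$, and there $F_h=O(p_n^2)$.
- Larger distances contribute $O(\sqrt h)=o(p_n^2)$.

Thus $r(h)\le dp_n^2(1+o(1))$. Pairs lying in a common $A_l$ already have probability $dp_n^2(1+o(1))$, so all other pairs within distance $h$ have probability $o(p_n^2)$. Continuity of $K$ at zero gives

$$
\mathbb E\Big(K_{12}-K(0)\sum_l\mathbf 1\{X_1,X_2\in A_l\}\Big)^2=o(p_n^2).
$$

Consequently $s_n^2\sim K(0)^2dp_n^2$, and

$$
\frac{W_n}{K(0)np_n}=\sum_{l=1}^d\Bigg[\bigg(\frac{\sum_iu_i\mathbf 1_{A_l}(X_i)}{\sqrt{np_n}}\bigg)^2-\frac{\sum_iu_i^2\mathbf 1_{A_l}(X_i)}{np_n}\Bigg]+o_{\mathbb P}(1).
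$$

The $A_l$ are eventually disjoint and $np_n\to\infty$. By Lyapunov's theorem, the $d$ normalized sums being squared converge to independent standard normal variables. By Chebyshev's inequality, each subtracted term converges in probability to one. Lemma 3.2 completes the proof. ∎

### 3.4 Specification testing

Let $\chi^2_{d,1-\alpha}$ be the $1-\alpha$ quantile of $\chi_d^2$, and put

$$
c_\alpha=\sup_{d\ge1}\frac{\chi^2_{d,1-\alpha}-d}{\sqrt{2d}} .
$$

**Theorem 3.7.** Fix $q$, and fix a kernel and bandwidth sequence satisfying Assumption 3. Consider all null models and estimators satisfying Assumptions 1, 2 and 4 with continuous $F_X$.

(i) For $z>1$, the largest value of $\limsup_n\mathbb P(\hat\tau_n>z)$ is $\max_{d\le\bar d(z)}\mathbb P(T_d>z)$.

(ii) For $0<\alpha<1-\Phi(1)$, the test that rejects when $\hat\tau_n>c$ has asymptotic level $\alpha$ in each of these models if and only if $c\ge c_\alpha$.

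*Proof.* Theorems 3.4 and 3.5 give the upper bound in (i). Theorem 3.6 attains it, for instance with a constant regression function estimated by the sample mean and independent normal errors.

Letting $d\to\infty$ shows that $c_\alpha\ge\Phi^{-1}(1-\alpha)>1$. Sufficiency in (ii) therefore follows from (i). If $c<c_\alpha$, then $\mathbb P(T_d>c)>\alpha$ for some $d$, and Theorem 3.6 applies. ∎

**Remark 2 (On bounded densities).** The distortion also occurs along sequences of regular designs. In the model just used, replace $F^{(d)}$ at sample size $n$ by a law with bounded density at total variation distance $o(1/n)$. The law of the sample changes by $o(1)$, so the limit is still $T_d$.

**Remark 3 (On atoms).** Continuity of $F_X$ cannot be removed under Assumption 4. Let $X$ be constant, let $g(x,\beta)=\beta$, and let $\hat\beta$ be the mean of the first $\lceil\epsilon n\rceil$ responses. The central limit theorem gives

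$$
\hat\tau_n\to\big\{(\epsilon^{-1}-1)Z_0^2-1\big\}/\sqrt2
$$

in distribution. For any fixed critical value, the limiting rejection probability tends to one as $\epsilon\downarrow0$.

## 4. Numerical values

The worst case is a finite maximum of chi-square probabilities, so no simulation is needed. At the 5% normal critical value, $\bar d(1.645)\approx7.4$. The seven candidates $\mathbb P(T_d>1.645)$ are approximately 6.82%, 7.10%, 7.10%, 7.04%, 6.97%, 6.91% and 6.84%. For comparison, Cantelli's inequality bounds the same probability by 27%.

**Table 1.** Worst-case asymptotic size of the normal test and smallest valid critical value (rounded).

| Nominal level $\alpha$ | Normal critical value | Worst-case size | $c_\alpha$ |
|---|---|---|---|
| 10% | 1.282 | 10.8% | 1.341 |
| 5% | 1.645 | 7.1% | 2.009 |
| 2.5% | 1.960 | 5.2% | 2.845 |
| 1% | 2.326 | 3.8% | 3.984 |
| 0.1% | 3.090 | 2.0% | 6.949 |

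The normal test is fairly robust at the 10% and 5% levels. Small normal $p$-values are much less reliable: at the 0.1% level, the size can be about twenty times the nominal one.

## 5. Discussion

The Gaussian limit of [7] cannot be extended to all continuous designs, or even to all absolutely continuous ones. Control of the level can be extended, and Theorem 3.7 gives the exact increase in the critical value that this requires. The increase is the same for every dimension, admissible kernel and admissible bandwidth sequence. Any alternative under which $\hat\tau_n\to\infty$ in probability is still detected.

The optimality of $c_\alpha$ is among constant critical values. Data-dependent calibration, such as the bootstrap used for a different kernel statistic in [2], may be less conservative at a given design. The upper bound is asymptotic for each fixed design. For $0<z<1$, Theorem 3.4 is sharp over $\mathcal Q$, but we do not claim that the test statistic attains it.

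---

# Supplement

We first record a calculus for tail probabilities. Let $Y$ have cumulant function $\kappa(s)=\log\mathbb Ee^{sY}$ for $s\in i\mathbb R$. For a threshold $t$, put

$$
\langle \phi\rangle=\frac1{2\pi i}\int_{i\mathbb R}\phi(s)\,e^{\kappa(s)-ts}\,ds .
$$

If $Y$ has density $f$, then $\langle1\rangle=f(t)$ and $\langle s\rangle=-f'(t)$. Let $\partial$ denote differentiation in a parameter of the law. Integration by parts and Fourier inversion give

$$
\langle \phi'+(\kappa'-t)\phi\rangle=0,\qquad
\partial\,\mathbb P(Y>t)=\langle s^{-1}\partial\kappa\rangle,\qquad
\partial\langle \phi\rangle=\langle\partial \phi+\phi\,\partial\kappa\rangle. \tag{S1}
$$

Convergence is addressed where these rules are used.

For real $a$, let $e_a(s)=s/(1-as)$. Then $|e_a(s)|\le|s|$ on $i\mathbb R$, and

$$
e_a'=(1+ae_a)^2,\qquad \partial_ae_a=e_a^2,\qquad e_a-e_b=(a-b)e_ae_b. \tag{S2}
$$

A summand $a(\Gamma_p-p)$ has variance $v=pa^2$ and cumulant function $\kappa_a(s)=-p\log(1-as)-pas$. With $p$ and the sign of $a$ held fixed,

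$$
\kappa_a'=v\,e_a,\qquad \partial_v\kappa_a=\tfrac12 s\,e_a,\qquad \partial_v^2\kappa_a=\frac{s\,e_a^2}{4pa}. \tag{S3}
$$

The summands in Definition 3.3 have $p=1/2$. The first two formulas also hold for a normal summand of variance $v$, with $a=0$.

## S1. Auxiliary lemmas

The compactness below is known (see [9]). We include the short proof.

**Lemma S.1.** The class $\mathcal Q$ is weakly compact and consists of atomless laws. The function $S$ is continuous.

*Proof.* Every $Q\in\mathcal Q$ has an independent summand with a density, so it is atomless. Its cumulant function is

$$
\kappa(s)=\frac{s^2}2+\sum_jk(a_js),\qquad k(y)=-\tfrac12\Big\{\log(1-y)+y+\frac{y^2}2\Big\}. \tag{S4}
$$

On $i\mathbb R$ we have $|k(y)|\le|y|^3/6$ and $k(y)=y^3/6+O(|y|^4)$.

Order the weights by decreasing modulus, so that $|a_j|\le\sqrt{2/j}$. Any sequence in $\mathcal Q$ has a subsequence along which every $a_j$ converges. The limits satisfy $\sum a_j^2\le2$, and (S4) converges by dominated convergence. This proves compactness. Since the laws are atomless, $\mathbb P(Q>t)$ is jointly continuous in $(Q,t)$, and so $S$ is continuous. ∎

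**Lemma S.2.** Suppose $Q\in\mathcal Q$ attains $S(t)$ and has a density $f$ that is smooth near $t$. Then $tf(t)+f'(t)\ge0$. If equality holds, then $f''(t)=0$.

*Proof.* Let $\xi=\Gamma_{1/2}-1/2$ be independent of $Q$, so that $\mathbb E\xi^2=1/2$ and $\mathbb E\xi^3=1$. For small $b$ of either sign, $Q_b=(1-b^2/2)^{1/2}Q+b\xi$ belongs to $\mathcal Q$. Conditioning on $\xi$ and expanding the distribution function of $Q$ at $t$ gives

$$
\mathbb P(Q_b>t)-\mathbb P(Q>t)=-\frac{b^2}4\{tf(t)+f'(t)\}+\frac{b^3}6f''(t)+O(b^4).
$$

The left side is nonpositive, which implies both claims. ∎

For $d\ge1$ and $0\le v\le\bar v:=1/(d+1)$, define

$$
p=\frac d2,\qquad p'=\frac12,\qquad a=\sqrt{\frac{1-v}p},\qquad b=\sqrt{\frac v{p'}},\qquad m=pa+p'b,
$$

and, with independent gamma variables,

$$
Y_{d,v}=a\Gamma_p+b\Gamma_{p'}-m .
$$

This path runs from $T_d$ at $v=0$ to $T_{d+1}$ at $v=\bar v$. Along it $b\le a$, with equality only at $\bar v$.

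Let $\mathcal E\subset\mathcal Q$ consist of the standard normal law and the laws of all $\pm Y_{d,v}$. This class is weakly closed, because $\pm Y_{d,v}$ tends to the standard normal law whenever $d\to\infty$.

**Lemma S.3.** For every $t>0$, the value $S(t)$ is attained in $\mathcal E$.

*Proof.* Fix $\varepsilon>0$ and an independent standard normal $Z$. By Lemma S.1, some $Q\in\mathcal Q$ maximizes $\mathbb P(Q+\varepsilon Z>t)$. It suffices to show that $Q\in\mathcal E$. Indeed, any weak limit point of these maximizers as $\varepsilon\downarrow0$ then lies in $\mathcal E$, and it attains $S(t)$ because all laws in $\mathcal Q$ are atomless.

Assume that $Q$ is not normal, and apply the calculus above to $Y=Q+\varepsilon Z$. The Gaussian factor justifies all differentiations and integrations by parts. Write $f=\langle1\rangle>0$, $v_j=a_j^2/2$ and $v_0=\sigma^2+\varepsilon^2$. The function $\psi(y)=\langle e_y\rangle$ is real and smooth on $\mathbb R$.

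*Step 1: first-order conditions.* By (S1) and (S3), adding variance to the summand with weight $a_j$ changes the tail probability at rate $\psi(a_j)/2$. For the normal summand the rate is $\psi(0)/2$. Transfers of variance between summands show that $\psi$ takes a common value $c$ at all nonzero weights. They also show that $\psi(0)\le c$, with equality if $\sigma>0$.

Taking $\phi=1$ in (S1) gives

$$
tf=v_0\psi(0)+c\sum_{j\ge1}v_j\le(1+\varepsilon^2)c .
$$

Hence $c>0$. Put $\zeta=\psi-c$. Every nonzero weight is a zero of $\zeta$, and $\zeta(0)\le0$.

*Step 2: an equation for $\zeta$.* Take $\phi=e_y$ in (S1) and use (S2). For $y$ different from zero and from the weights,

$$
f+(2y-t)\psi(y)+y^2\zeta'(y)+v_0\frac{\zeta(y)-\zeta(0)}y+\zeta(y)\sum_{j\ge1}\frac{v_j}{y-a_j}=0 .
$$

Equivalently,

$$
y^3\zeta'(y)+\Big\{v_0+2y^2-ty+y\sum_{j\ge1}\frac{v_j}{y-a_j}\Big\}\zeta(y)=\Pi(y), \tag{S5}
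$$

where

$$
\Pi(y)=-2cy^2+(tc-f)y+v_0\zeta(0).
$$

*Step 3: counting zeros.* Let $y_0\ne0$ be a zero of $\zeta$, and let $V\ge0$ be the sum of the $v_j$ with $a_j=y_0$. The weights accumulate only at zero. Near $y_0$, equation (S5) therefore takes the form $(I\zeta)'=I\,\Pi/y^3$, where $I(y)$ is $|y-y_0|^{V/y_0^2}$ times a positive continuous function. Since $I\zeta\to0$ at $y_0$,

$$
I(y)\zeta(y)=\int_{y_0}^yI(y')\,\Pi(y')\,y'^{-3}\,dy' .
$$

Traverse either half-line away from the origin. This formula shows that $\zeta$ has the sign of $-\Pi$ just before $y_0$ and the sign of $\Pi$ just after it. The zeros on the half-line are thus isolated, and $\Pi$ changes sign strictly between any two consecutive ones. In particular, there are only finitely many nonzero weights.

The braces in (S5) are consequently smooth at the origin, where they equal $v_0>0$. Since $\Pi$ has degree two, it dominates $y^3\zeta'(y)$ there. So $\zeta$ has the sign of $\Pi$ in a punctured neighbourhood of the origin. It follows that $\Pi$ also changes sign strictly between the origin and the first zero on either half-line.

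The product of the roots of $\Pi$ is $-v_0\zeta(0)/(2c)\ge0$, so they cannot have opposite signs. Hence $\zeta$ has at most two zeros other than the origin, and they lie on the same half-line.

*Step 4: there is no normal summand.* Suppose $\sigma>0$, so that $\zeta(0)=0$. Create a new summand with a small weight $b$ of either sign, taking its variance from $\sigma^2$. By (S4), the tail probability changes by

$$
b^3\langle s^2\rangle/6+O(b^4)=b^3\zeta'(0)/6+O(b^4).
$$

Maximality gives $\zeta'(0)=0$, and then (S5) forces $\Pi(y)=-2cy^2$. This has no sign change, so by Step 3 there is no nonzero weight. That contradicts the assumption that $Q$ is not normal. Thus $\sigma=0$.

*Step 5: a smaller weight occurs only once.* Suppose the nonzero weights take two values $y_1,y_2$, with $|y_1|<|y_2|$. By Step 3, $y_1$ lies strictly between the roots of $\Pi$, so $\Pi(y_1)>0$. Letting $y\to y_1$ in (S5), with $V$ the total variance at $y_1$, gives

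$$
y_1(y_1^2+V)\,\zeta'(y_1)=\Pi(y_1)>0 .
$$

If two summands had weight $y_1$, we could change their variances by $+\delta$ and $-\delta$. By (S3), the tail probability would change by

$$
\delta^2\frac{\langle e_{y_1}^2\rangle}{2y_1}+o(\delta^2)=\delta^2\frac{\zeta'(y_1)}{2y_1}+o(\delta^2).
$$

This is positive for small $\delta\neq0$, which contradicts maximality. Therefore $Q\in\mathcal E$. ∎

It remains to exclude the interior of the path from $T_d$ to $T_{d+1}$. We use a signed threshold to treat both tails together.

**Lemma S.4.** Fix $d\ge1$ and $w\ne0$. Put

$$
\lambda=\frac{w^2-1}{2w},\qquad x=m+w,\qquad P(v)=\mathbb P(Y_{d,v}>w),
$$

and consider only those $v$ for which $x>0$. Let $f_v$ be the density of $Y_{d,v}$.

(i) If $v=0$, or if $v$ is an interior critical point of $P$, then $wf_v(w)+f_v'(w)=2w\lambda f_v(w)/x$.

(ii) If $\lambda>0$, then $\operatorname{sgn}(w)P$ has no local maximum in $(0,\bar v)$.

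(iii) If $\lambda>\sqrt{2/(d+1)}$, it has no local maximum at $\bar v$ either.

*Proof.* Since $2\,\partial_vm=1/b-1/a\ge0$, the values of $v$ under consideration, if there are any, form an interval ending at $\bar v$.

Apply the calculus to $Y_{d,v}$ at threshold $w$, reading Fourier inversion in the sense of distributions. If $\phi$ is a polynomial in $s,e_a,e_b$, the inverse transform is a linear combination of derivatives of the densities of $a\Gamma_{p+i}+b\Gamma_{p'+j}-m$, with integers $i,j\ge0$. These densities are smooth on $(-m,\infty)$, jointly with $a,b>0$. Hence (S1) holds pointwise at $w$.

*Step 1: moment identities.* Let $0<v<\bar v$. Write $f=f_v(w)>0$ and

$$
D=2P'(v)=\langle e_b-e_a\rangle .
$$

Here $\kappa'=(1-v)e_a+ve_b$, and (S2) gives $\langle e_ae_b\rangle=-D/(a-b)$. Taking $\phi=1,\ e_a,\ e_b,\ s$ in (S1) yields, in turn,

$$
\begin{aligned}
\langle e_a\rangle&=wf-vD,\qquad \langle e_b\rangle=wf+(1-v)D,\\
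(p+1)a^2\langle e_a^2\rangle&=2wf(\lambda-a)+vD\Big(2a-w+\frac1{a-b}\Big),\\
(p'+1)b^2\langle e_b^2\rangle&=2wf(\lambda-b)+(1-v)D\Big(w-2b+\frac1{a-b}\Big),\\
x\langle s\rangle&=f(1+mw)+D\{p'b(1-v)-pav\}.
\end{aligned}\tag{S6}
$$

When $D=0$, the last identity gives $wf-\langle s\rangle=f(w^2-1)/x$, which is (i). At $v=0$ the same formula follows directly, since $m=\sqrt p$ and

$$
f_0(y)\propto(\sqrt p+y)^{p-1}e^{-\sqrt p\,y}. \tag{S7}
$$

*Step 2: an equation for $D$.* By (S1)–(S3),

$$
2D'=\frac{\langle e_a^2\rangle}{pa}+\frac{\langle e_b^2\rangle}{p'b}+\langle s(e_a-e_b)^2\rangle .
$$

Using $se_a=(e_a-s)/a$ and its counterpart for $b$, we have

$$
s(e_a-e_b)^2=\frac{e_a^2}a+\frac{e_b^2}b-\frac{2e_ae_b}a-\frac{e_a-s}{a^2}-\frac{e_b-s}{b^2}+\frac{2(e_b-s)}{ab}.
$$

Substituting (S6) gives

$$
2D'=2wfR+LD, \tag{S8}
$$

where

$$
R=\frac{\lambda-a}{pa^3}+\frac{\lambda-b}{p'b^3}-\frac\lambda x\Big(\frac1a-\frac1b\Big)^2,\qquad
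L=\frac1{a-b}\Big(\frac v{pa^3}+\frac{1-v}{p'b^3}+\frac2a\Big)+L_0 ,
$$

and $L_0$ is continuous up to $\bar v$.

Define $E(v)=\operatorname{sgn}(w)D(v)\exp\{-\frac12\int^vL\}$. By (S8), $E'$ has the sign of $R$. As $v\uparrow\bar v$, the coefficient $L$ stays bounded below and $D\to0$. Therefore

$$
E(v)\to0\qquad\text{as }v\uparrow\bar v. \tag{S9}
$$

*Step 3: the sign of $R$.* Let $N=p+p'$. Using $pa^2=1-v$, $p'b^2=v$ and $pp'(a-b)^2=N-m^2$, we obtain $v(1-v)R=\lambda J-1$, where

$$
J=\frac1a+\frac1b-m-\frac{N-m^2}{m+w}=\frac1a+\frac1b-w-\frac{N-w^2}{m+w}.
$$

Assume $\lambda>0$, so that $w>1$ or $-1<w<0$. We claim that

$$
R(v_*)\le0\quad\Longrightarrow\quad R<0\ \text{ on }(v_*,\bar v). \tag{S10}
$$

Differentiating the second expression for $J$ gives

$$
2\,\partial_vJ=\frac1{pa^3}-\frac2{b^3}+\frac{N-w^2}{(m+w)^2}\cdot\frac{a-b}{ab}.
$$

The $w$-derivative of $(N-w^2)/(m+w)^2$ is $-2(N+mw)/(m+w)^3$. This is negative for $w>-m$, because $N\ge m^2$. So $\partial_vJ$ decreases in $w$.

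Suppose first that $d\ge2$. Then $w>-\sqrt p$, and we may bound $\partial_vJ$ by its value at $w=-\sqrt p$. With $\rho=b/a\in(0,1)$,

$$
m-\sqrt p=\frac b2-\frac{\sqrt p\,v}{1+\sqrt{1-v}}\ge\frac b2-\frac v{2a}=\frac b2\Big(1-\frac\rho2\Big).
$$

Hence

$$
b^3\,\partial_vJ\le\frac{\rho^3}d-1+\frac{1-\rho}{(1-\rho/2)^2}=\frac{\rho^3}d-\frac{\rho^2}{(2-\rho)^2}<0,
$$

since $\rho(2-\rho)^2\le32/27<d$. This proves (S10) for $d\ge2$.

Now let $d=1$. Then $N=1$, $a+b=2m$ and $ab=2m^2-1$. At $w=-1/\sqrt2$,

$$
J=\frac1{\sqrt2}+\frac1{2m+\sqrt2},
$$

which is smaller than $2$ and has negative $v$-derivative. Thus $\partial_vJ<0$ for all $w\ge-1/\sqrt2$, and (S10) follows for these $w$. If $-1<w<-1/\sqrt2$, then $J<2$ because $J$ increases in $w$, while $\lambda<1/2$. In this case $R<0$ throughout, and (S10) holds again.

*Step 4: conclusion.* At an interior local maximum $v_*$ of $\operatorname{sgn}(w)P$, we have $D(v_*)=0$. The second-order condition and (S8) give $R(v_*)\le0$. By (S10), $E$ then decreases strictly on $[v_*,\bar v)$ from the value zero. This contradicts (S9) and proves (ii).

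At $\bar v$ we have $a=b=\sqrt{2/(d+1)}$ and $J=1/a$. Under the hypothesis of (iii), $R$ is therefore positive near $\bar v$. By (S9), $E$ is negative there. So $\operatorname{sgn}(w)P$ is strictly decreasing as $v$ approaches $\bar v$, which proves (iii). ∎

## S2. Proofs

### S2.1 Lemma 3.2

The two sums $\sum_{i\ne j}u_i^2u_j^2K_{ij}^2$ and $V_n/2$ both have mean $n(n-1)s_n^2$. In each, only $O(n^3)$ pairs of terms are dependent, and each covariance is $O(r_n)$. Since $s_n^2\asymp r_n$ and $nr_n\to\infty$, both sums equal $n^2s_n^2(1+o_{\mathbb P}(1))$. In particular, $W_n/\sqrt{V_n}=O_{\mathbb P}(1)$.

Put $\Delta_i=g(X_i,\hat\beta)-g(X_i,\beta_0)$, so that $\hat u_i=u_i-\Delta_i$. With probability tending to one, $|\Delta_i|\le M(X_i)\|\hat\beta-\beta_0\|$ for all $i$. Hence

$$
\sum_{i\ne j}\Delta_i^2u_j^2K_{ij}^2=O_{\mathbb P}(n),\qquad \sum_{i\ne j}\Delta_i^2\Delta_j^2K_{ij}^2=O_{\mathbb P}(1).
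$$

Both are $o_{\mathbb P}(n^2r_n)$. Minkowski's inequality gives $2\sum_{i\ne j}\hat u_i^2\hat u_j^2K_{ij}^2=V_n(1+o_{\mathbb P}(1))$.

For the numerator, Lemma 3.1(ii) gives

$$
\mathbb E[K_{12}M(X_1)M(X_2)]\le C\|M\|_{L^2}\|\Omega_{h_n}M\|_{L^2}=o(r_n^{1/2}).
$$

Thus $\sum_{i\ne j}\Delta_i\Delta_jK_{ij}=o_{\mathbb P}(nr_n^{1/2})$.

Next put $B_n=\sum_{i\ne j}K_{ij}\nabla_\beta g(X_i,\beta_0)u_j$. By Taylor's formula, with probability tending to one,

$$
\Big|\sum_{i\ne j}\Delta_iu_jK_{ij}\Big|\le\|\hat\beta-\beta_0\|\,\|B_n\|+\|\hat\beta-\beta_0\|^2\sum_{i\ne j}K_{ij}G(X_i)|u_j| .
$$

The errors are conditionally centred and independent, so Lemma 3.1(ii) gives

$$
\mathbb E\|B_n\|^2\le Cn^3\|\Omega_{h_n}M\|_{L^2}^2+Cn^2\|M\|_{L^2}^2=o(n^3r_n).
$$

The same lemma gives

$$
\mathbb E[K_{12}G(X_1)|u_2|]\le C\,\mathbb E[G(X)F_{h_n}(X)]=o(r_n^{1/2}).
$$

Therefore $\sum_{i\ne j}\hat u_i\hat u_jK_{ij}=W_n+o_{\mathbb P}(nr_n^{1/2})$, and the lemma follows. ∎

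### S2.2 Theorem 3.4

Let $t>0$ with $t\ne1$. By Lemma S.3, some $Q\in\mathcal E$ attains $S(t)$. The normal density satisfies $tf(t)+f'(t)=0$ and $f''(t)\ne0$, so Lemma S.2 excludes it. Hence $Q=\pm Y_{d,v}$ for some $d$ and some $v\in[0,\bar v)$.

Put $w=\pm t$, with the same sign. In the notation of Lemma S.4, $\mathbb P(Q>t)$ equals $P(v)$ if $w>0$ and $1-P(v)$ if $w<0$. So $v$ maximizes $\operatorname{sgn}(w)P$. We also have $x>0$. This is immediate if $w>0$, and follows from $S(t)>0$ if $w<0$.

By Lemma S.4(i), the density $f$ of $Q$ satisfies

$$
tf(t)+f'(t)=2t\lambda f(t)/x .
$$

Lemma S.2 gives $\lambda\ge0$, and $\lambda\ne0$ because $t\ne1$. Thus $w=t$ if $t>1$, and $w=-t$ if $t<1$.

Lemma S.4(ii) now forces $v=0$, so $Q=\pm T_d$. If $d\ge2$, apply Lemma S.4(iii) to the path from $T_{d-1}$ to $T_d$. It gives $\lambda\le\sqrt{2/d}$, that is,

$$
d\le\frac{8t^2}{(t^2-1)^2}.
$$

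The right side is less than $2$ when $t>1+\sqrt2$. This proves the theorem for $t\ne1$.

Finally, interchanging suprema gives

$$
S(1)=\sup_{t>1}S(t)=\sup_{d\ge1}\mathbb P(T_d>1).
$$

By (S7), the density of $T_d$ satisfies

$$
f(1)+f'(1)=0,\qquad f''(1)=\frac{2f(1)}{\sqrt{d/2}+1}>0 .
$$

Lemma S.2 shows that no $T_d$ attains $S(1)$. The supremum therefore equals the limit of $\mathbb P(T_d>1)$ as $d\to\infty$, which is $1-\Phi(1)$. ∎
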